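# Near-Oracle Online Experiment Design for Joint Informativity under Convex Prior Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data and prior knowledge can determine the solution to a Lyapunov equation without determining the system. Which experiments produce such data, however, depends on the unknown system. In this paper, we compare online designs with an oracle that knows the system and selects a smallest jointly informative dataset. Experiments are linear in the system matrices, and both costs are worst-case numbers of experiments. First, for compact convex sets of uniformly dissipative systems and noise-free data, we show that an online design reaches accuracy $\varepsilon$ at $O(\log(1/\varepsilon))$ times the oracle's cost. The constant depends only on a condition number, and the logarithm is necessary. For centrally symmetric sets, the result extends to bounded noise with polylogarithmic losses in cost and accuracy. Second, for convex sets of Hurwitz matrices and a positive definite weight, we prove that an exact solution requires as many noise-free experiments as identification up to directions known in advance to be irrelevant. Finally, for centrally symmetric compact convex sets, we extend the oracle comparison, with a larger loss in accuracy, to every task with a uniform analyticity bound. This includes linear quadratic regulation with bounded Riccati solutions.

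## I. INTRODUCTION

Direct data-driven methods aim to answer a question about a system without first recovering a model. *Data informativity* [2] makes this aim precise: a dataset is informative if all systems that explain it give the same answer. Recent work combines this notion with prior knowledge [1], [3], [4]. In particular, Banno [1] characterized the data-knowledge pairs that determine the solution to a Lyapunov equation, and showed by example that such a pair need not identify the system.

That characterization concerns data that have already been collected. Experiment design and noise are left open in [1], and the first of these involves a circularity. The condition for informativity contains the Lyapunov solution itself, so the right experiments depend on the answer. A small informative dataset could exist for every candidate system and still be impossible to find.

Existing design methods do not settle this issue. Persistently exciting inputs [5], their online counterpart [6], and universal inputs for general prior knowledge [4] aim at identification. Adaptive input design [7] and task-optimal exploration [8] compete with an experimenter who knows the system, in a stochastic setting. They do so by estimating the whole model, and their guarantees are asymptotic or require a horizon that grows with the dimension. In learning theory, certificate sizes control query complexity up to the logarithm of the number of candidates [9], a factor that grows with the number of unknown parameters. We are not aware of an oracle comparison for general prior knowledge that applies when the data are far too few for identification.

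This paper provides such a comparison for experiments that are linear in the system matrices, such as samples of $(x,\dot x)$ at chosen states. Let $k(\delta)$ be the number of experiments that an oracle needs for accuracy $\delta$, and let $N(\varepsilon)$ be the number that an online design needs for accuracy $\varepsilon$. Both are worst-case values over the prior knowledge, and $k(\varepsilon)\le N(\varepsilon)$.

First, we consider Lyapunov equations on a compact convex set of uniformly dissipative matrices. For small $\varepsilon$, we prove

$$N(\varepsilon)\le C\log(1/\varepsilon)\,k(0)$$

for noise-free data. If the set is centrally symmetric, we also prove

$$N(\varepsilon)\le C\log^2(1/\varepsilon)\;k\!\left(\frac{\varepsilon}{C\log^2(1/\varepsilon)}\right)$$

under bounded noise (Theorem 1). Here $C$ depends only on a condition number. It is independent of the system order, the number of unknown parameters, and the available sensors. The key observation is that an experiment that would be informative for a *wrong* candidate still reveals the residual of that candidate's solution in the *true* equation.

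Next, we show that the logarithm in the first bound is necessary, and that offline designs admit no such bound (Theorem 2). We also show that the saving disappears at $\varepsilon=0$. For convex sets of Hurwitz matrices and a positive definite weight, an exact solution costs as much as identification up to directions that are irrelevant for every candidate (Theorem 3). Thus, the advantage over gray-box identification exhibited in [1] can be obtained by design, but in this setting it is essentially an advantage in approximation.

Finally, for centrally symmetric compact convex sets, we prove a weaker dimension-free comparison for all uniformly analytic tasks (Theorem 4). All of our results count experiments. We make no claim about computational cost.

Section II formulates the problems, Section III solves them, and Section IV lists the remaining questions.

**Notation**: *(i) Matrices*: $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_{\rm F}$ is the Frobenius norm. We write $L_A(P):=AP+PA^\top$. Norms of operators acting on matrices are induced by $\|\cdot\|_{\rm F}$ unless stated otherwise.

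*(ii) Sets*: $\operatorname{aff}$ and $\operatorname{ri}$ denote the affine hull and the relative interior. The vector space parallel to an affine subspace $\mathbf V$ is $\operatorname{dir}\mathbf V$.

## II. PROBLEM FORMULATION

### A. Oracle, Online, and Offline Experiments

Let $\mathcal M$ be a finite-dimensional real vector space of systems. The true system $\theta$ lies in a known set $\mathbf\Sigma_{\rm pk}\subseteq\mathcal M$. A *task* is a map $F$ from $\mathbf\Sigma_{\rm pk}$ to a finite-dimensional normed space. We call the prior knowledge *symmetric* if

$$\mathbf\Sigma_{\rm pk}=\theta_0+\mathbf B,\qquad \mathbf B=-\mathbf B\ \text{ compact and convex}.$$

Interval bounds, ellipsoids, and norm bounds on a linearly structured perturbation have this form.

An arbitrary family of admissible *experiments* is given. Experiment $e$ consists of a linear map $M_e$ from $\mathcal M$ to a Euclidean space and a nonempty closed convex noise set $\mathbf W_e=-\mathbf W_e$. Its outcome is some $y\in M_e(\theta)+\mathbf W_e$. The setting is *noise-free* if every $\mathbf W_e$ is $\{0\}$.

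A dataset $\mathcal D$ is a finite list of pairs $(e,y)$. The systems consistent with the data and the prior knowledge form the set

$$\mathbf\Sigma(\mathcal D):=\{\tilde\theta\in\mathbf\Sigma_{\rm pk}\mid y-M_e(\tilde\theta)\in\mathbf W_e\ \text{ for all }(e,y)\in\mathcal D\}.$$

**Definition 1.** The pair $(\mathcal D,\mathbf\Sigma_{\rm pk})$ is *$\delta$-informative* if $F(\mathbf\Sigma(\mathcal D))$ has diameter at most $\delta$. A list $S$ of experiments is a *$\delta$-certificate* of $\theta$ if the outcomes $y=M_e(\theta)$, $e\in S$, give a $\delta$-informative pair.

The case $\delta=0$ is the joint informativity of [1].

**Definition 2.** We define three numbers, which may be infinite.

1. $k(\delta)$ is the least $k$ such that every $\theta\in\mathbf\Sigma_{\rm pk}$ has a $\delta$-certificate of length at most $k$.
2. $N(\varepsilon)$ is the least $N$ such that some online design obtains an $\varepsilon$-informative pair within $N$ experiments, for every $\theta\in\mathbf\Sigma_{\rm pk}$ and all admissible noise. An *online design* chooses the next experiment, or stops, as a function of the preceding data.
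3. $N_{\rm off}(\varepsilon)$ is the corresponding number for lists fixed in advance.

The function $k$ is nonincreasing. Running a design with zero noise produces a certificate, so

$$k(\varepsilon)\le N(\varepsilon)\le N_{\rm off}(\varepsilon).$$

For a linear task with symmetric prior knowledge, it is classical that adaptation improves the worst-case error by at most a factor of two; see [10]. Our tasks are nonlinear, and Theorem 2 shows that this principle fails for them.

For a list $S$, define the symmetric convex set

$$\mathbf Z_S:=\{\Delta\in\mathcal M\mid M_e(\Delta)\in\mathbf W_e\text{ for all }e\in S\}.$$

The definitions give two facts that we use repeatedly.

**(F1)** If $S$ is a $\delta$-certificate of $\theta$, $\Delta\in\mathbf Z_S$, and $\theta+\Delta\in\mathbf\Sigma_{\rm pk}$, then $\|F(\theta+\Delta)-F(\theta)\|\le\delta$.

**(F2)** If $\mathcal D$ contains an outcome of each experiment in $S$, then $(\theta'-\theta'')/2\in\mathbf Z_S$ for all $\theta',\theta''\in\mathbf\Sigma(\mathcal D)$.

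### B. Experiment Design for Lyapunov Equations

Consider the system $\dot x=Ax$ with $A\in\mathbb R^{n\times n}$, and the equation

$$AP+PA^\top=-Q. \tag{1}$$

The matrix $Q$ is known, and $\Phi(A)$ denotes the unique solution to (1). Until Section III-E, the task is $F=\Phi$ with the Frobenius norm.

The basic experiment is a *state sample*, $M_x(A)=Ax$ for a chosen $x$ with $\|x\|\le1$. The formulation also allows restricted states, partial readings $CAx$, and readings of single entries.

**Assumption 1.** The set $\mathbf\Sigma_{\rm pk}$ is compact and convex. There are $\alpha,\beta>0$ such that

$$\tilde A+\tilde A^\top\preceq-2\alpha I,\qquad\|\tilde A\|\le\beta\qquad(\tilde A\in\mathbf\Sigma_{\rm pk}).$$

The matrix $Q$ is scaled so that $\Phi(\mathbf\Sigma_{\rm pk})$ has diameter at most one.

A compact convex set with a strict common quadratic Lyapunov function satisfies these inequalities in suitable coordinates. We put $\kappa:=\beta/\alpha\ge1$. For every $\tilde A\in\mathbf\Sigma_{\rm pk}$ and every matrix $P$,

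$$\langle L_{\tilde A}(P),P\rangle\le-2\alpha\|P\|_{\rm F}^2,\qquad\|L_{\tilde A}\|\le2\beta,\qquad\|L_{\tilde A}^{-1}\|\le\frac1{2\alpha}. \tag{2}$$

**Example 1.** Let $r\ge1$, $n\ge2r$, and let $H\in\mathbb R^{(n-r)\times r}$ satisfy $H^\top H=I/r$. Consider noise-free state samples and

$$A_J=\begin{bmatrix}J-I&0\\0&-I_r\end{bmatrix},\qquad Q=\begin{bmatrix}2I&H\\H^\top&2I_r\end{bmatrix}\succ0.$$

The prior knowledge is $J^\top=-J$ and $\|J\|\le1$. Thus the damping is known, and the energy-preserving coupling is not. We have

$$\Phi(A_J)=\begin{bmatrix}I&X_J\\X_J^\top&I_r\end{bmatrix},\qquad X_J=(2I-J)^{-1}H.$$

Since $(2I+J)(2I-J)^{-1}$ is orthogonal, $\|X_J-H/4\|_{\rm F}=1/4$. Hence Assumption 1 holds with $\kappa=\sqrt2$.

Sampling the columns of $X_J$, padded with zeros, reveals $JX_J$. Every consistent $J'$ then satisfies $(2I-J')X_J=H$, so $X_{J'}=X_J$. Therefore $k(0)\le r$ for every $n$. This certificate, however, consists of the very vectors that we wish to compute.

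The example leads to the following problems.

**Problem 1.** For $\varepsilon>0$, bound $N(\varepsilon)$ in terms of $k$, independently of the dimension.

**Problem 2.** Determine $N(0)$ in the noise-free setting.

## III. INFORMATIVITY BY DESIGN

### A. From Certificates to Residuals

Fix $\varepsilon\in(0,1]$. We say that a list $S$ *resolves* a matrix $P$ if

$$\|L_{A'-A''}(P)\|_{\rm F}\le\alpha\varepsilon/8 \tag{3}$$

for all $A',A''\in\mathbf\Sigma_{\rm pk}$ with $(A'-A'')/2\in\mathbf Z_S$. By (F2), performing $S$ determines the residual $L_A(P)+Q$ to within $\alpha\varepsilon/8$, whatever the true system is.

Define

$$\ell:=2\lceil\log_2(256\kappa/\varepsilon)\rceil,\qquad\delta_*:=\frac{\varepsilon}{704\kappa^2\ell^2}. \tag{4}$$

The next lemma rests on the linearity of (1) in $A$, which also underlies the affine-hull lemma of [1].

**Lemma 1.** Suppose that Assumption 1 holds, and let $P\in\Phi(\mathbf\Sigma_{\rm pk})$.

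(i) In the noise-free setting, a list of length at most $k(0)$ resolves $P$.

(ii) If $\mathbf\Sigma_{\rm pk}$ is symmetric, a list of length at most $\ell\,k(\delta_*)$ resolves $P$.

*Proof.* (i) By continuity, there is $\tilde A\in\operatorname{ri}\mathbf\Sigma_{\rm pk}$ such that $\tilde P:=\Phi(\tilde A)$ satisfies $\|P-\tilde P\|_{\rm F}\le\varepsilon/(32\kappa)$. Let $S$ be a shortest $0$-certificate of $\tilde A$, and let $\Delta=A'-A''$ be as in (3).

Here $\mathbf Z_S$ is a vector space, and $\tilde A+s\Delta\in\mathbf\Sigma_{\rm pk}$ for small $s>0$. Thus (F1) gives $\Phi(\tilde A+s\Delta)=\tilde P$. Subtracting the two Lyapunov equations yields $L_\Delta(\tilde P)=0$. Consequently,

$$\|L_\Delta(P)\|_{\rm F}\le4\beta\|P-\tilde P\|_{\rm F}\le\alpha\varepsilon/8.$$

(ii) Write $\mathbf\Sigma_{\rm pk}=A_0+\mathbf B$ and $P=\Phi(\tilde A)$, where $\tilde A=A_0+D$. For $s\in[0,1]$, put

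$$A(s):=A_0+(1-s)D,\qquad P(s):=\Phi(A(s)).$$

We first treat $s>0$, and then extrapolate to $P(0)=P$.

Let $S$ be a $\delta_*$-certificate of $A(s)$, and let $\Delta\in\mathbf B\cap\mathbf Z_S$. By convexity, $A(s)+s\Delta\in\mathbf\Sigma_{\rm pk}$. The identity

$$sL_\Delta(P(s))=L_{A(s)+s\Delta}\big(P(s)-\Phi(A(s)+s\Delta)\big),$$

together with (F1) and (2), gives

$$\|L_\Delta(P(s))\|_{\rm F}\le2\beta\delta_*/s. \tag{5}$$

Symmetry gives $\|D\|\le\beta$, so $K:=L_{\tilde A}^{-1}L_D$ has norm at most $\kappa$. Also, $L_D(P)=L_{A_0}(P(1)-P)$, so $\|KP\|_{\rm F}\le\kappa$. For $0\le s\le1/(2\kappa)$, we have

$$P(s)=\sum_{j\ge0}s^jK^jP.$$

On this interval, $P(s)$ is therefore within $2^{1-\ell}$ of its Taylor polynomial of degree $\ell-1$.

For $i=1,\dots,\ell$, let

$$\phi_i=\frac{(2i-1)\pi}{2\ell},\qquad s_i=\frac{\sin^2(\phi_i/2)}{2\kappa},\qquad w_i=\frac{(-1)^{i-1}}{\ell}\cot\frac{\phi_i}2.$$

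Lagrange interpolation at the zeros of the Chebyshev polynomial gives $g(0)=\sum_iw_ig(s_i)$ for every polynomial $g$ of degree less than $\ell$. Moreover,

$$|w_i|\le\frac4{\pi(2i-1)},\qquad s_i\ge\frac{(2i-1)^2}{8\kappa\ell^2}.$$

It follows that

$$\sum_i\frac{|w_i|}{s_i}\le11\kappa\ell^2,\qquad\Big\|P-\sum_iw_iP(s_i)\Big\|_{\rm F}\le4\ell2^{-\ell}. \tag{6}$$

Now let $S$ be the concatenation of shortest $\delta_*$-certificates of $A(s_1),\dots,A(s_\ell)$. Apply (5) and (6) to $\Delta=(A'-A'')/2\in\mathbf B\cap\mathbf Z_S$. We obtain

$$\|L_{A'-A''}(P)\|_{\rm F}\le44\beta\kappa\ell^2\delta_*+16\beta\ell2^{-\ell}.$$

By (4) and $\ell\le2^{\ell/2}$, each term is at most $\alpha\varepsilon/16$. ∎

### B. An Online Design with Nearly the Oracle's Cost

Residuals suggest an iterative solver. The difficulty is that Lemma 1 provides them only at solutions of candidate systems, whereas the iterates of a solver leave that set. We therefore evaluate residuals at short convex combinations of candidate solutions.

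The following is a form of the core-set theorem of Bădoiu and Clarkson [11], [12]. Appendix A includes a proof.

**Lemma 2.** Let $\mathbf T$ be a nonempty subset of a Euclidean ball of radius $R>0$, and let $\zeta>0$. There is a convex combination $c$ of at most $1+4/\zeta$ points of $\mathbf T$ such that $\|x-c\|^2\le(1+\zeta)R^2$ for all $x\in\mathbf T$.

We can now solve Problem 1.

**Theorem 1.** Suppose that Assumption 1 holds. Let $\varepsilon\in(0,1]$, and define $\ell$ by (4). For every family of admissible experiments, the following statements hold.

(i) In the noise-free setting,
$$N(\varepsilon)\le45\kappa^4\ln(4/\varepsilon)\,k(0).$$

(ii) If $\mathbf\Sigma_{\rm pk}$ is symmetric, then, with or without noise,
$$k(\varepsilon)\le N(\varepsilon)\le45\kappa^4\,\ell\ln(4/\varepsilon)\;k\!\left(\frac{\varepsilon}{704\kappa^2\ell^2}\right).$$

*Proof.* Let $h$ be the relevant length bound in Lemma 1. We may assume that it is finite. Set

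$$R_0=1,\qquad R_{j+1}=\Big(1-\frac1{4\kappa^2}\Big)R_j+\frac{\varepsilon}{16\kappa^2}.$$

We construct datasets $\mathcal D_j$ such that $\mathbf T_j:=\Phi(\mathbf\Sigma(\mathcal D_j))$ lies in a ball of radius $R_j$. The empty dataset serves as $\mathcal D_0$. Given $\mathcal D_j$, the design proceeds as follows.

1. Apply Lemma 2 to $\mathbf T_j$ with $\zeta=1/(2\kappa^2)$. This gives a convex combination $\bar P$ of at most $9\kappa^2$ candidate solutions.
2. For each of these solutions, perform a resolving list from Lemma 1. Add the outcomes to $\mathcal D_j$ to obtain $\mathcal D_{j+1}$.

By (F2) and convexity of the norm, (3) holds for $\bar P$ and all $A',A''\in\mathbf\Sigma(\mathcal D_{j+1})$. Fix one such $A''$, and put

$$t=\frac{\alpha}{2\beta^2},\qquad P_{\rm c}=\bar P+t\big(L_{A''}(\bar P)+Q\big).$$

For every $A'\in\mathbf\Sigma(\mathcal D_{j+1})$,

$$P_{\rm c}-\Phi(A')=(I+tL_{A'})\big(\bar P-\Phi(A')\big)+tL_{A''-A'}(\bar P).$$

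From (2), we have $\|I+tL_{A'}\|^2\le1-4\alpha t+4\beta^2t^2=1-\kappa^{-2}$. Since $\Phi(A')\in\mathbf T_j$,

$$\|P_{\rm c}-\Phi(A')\|_{\rm F}\le\sqrt{\Big(1-\frac1{\kappa^2}\Big)\Big(1+\frac1{2\kappa^2}\Big)}\,R_j+\frac{\varepsilon}{16\kappa^2}\le R_{j+1}.$$

This completes the induction.

The recursion gives $R_j\le e^{-j/(4\kappa^2)}+\varepsilon/4$. After $\lceil4\kappa^2\ln(4/\varepsilon)\rceil\le5\kappa^2\ln(4/\varepsilon)$ rounds, the diameter of $\mathbf T_j$ is at most $\varepsilon$. Each round uses at most $9\kappa^2h$ experiments, which proves both upper bounds. ∎

Two remarks are in order. First, the design never needs the set of consistent *systems* to become small. When it stops, solving (1) for any consistent system gives $\Phi(A)$ to within $\varepsilon$.

Second, convexity cannot simply be omitted. Take $Q=I$, noise-free readings of single entries, and the candidates $-I+E_{ij}/2$ with $i\ne j$, where $E_{ij}$ is a matrix unit. Then $k(0)=1$. The solutions are $I/2+(E_{ij}+E_{ji})/8+E_{ii}/16$, so accuracy $\varepsilon<1/16$ requires locating $(i,j)$. This takes $n^2-n-1$ readings in the worst case.

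The data in [1] are trajectories, which depend nonlinearly on $A$. Theorem 1 extends to noisy trajectories if the online design has somewhat more precise sensors than the oracle.

Fix $t_{\rm f}\in(1/\beta,\infty]$. A trajectory experiment at noise level $\eta$ records $e^{At}x_0+w(t)$ on $[0,t_{\rm f})$, where $\|x_0\|\le1$ is chosen and $\sup_t\|w(t)\|\le\eta$. Let $k^{\rm tr}_\eta$ and $N^{\rm tr}_\eta$ be the numbers in Definition 2 for these experiments.

**Corollary 1.** Suppose that Assumption 1 holds and that $\mathbf\Sigma_{\rm pk}$ is symmetric. Let $\varepsilon\in(0,1]$, $\eta,\eta'\in(0,1/2]$, and $p=\lceil8\kappa\ln(4\kappa/\eta)\rceil$. If

$$16\kappa\sqrt p\,\lceil\log_2(1/\eta')\rceil^2\,\eta'\le\eta,$$

then

$$N^{\rm tr}_{\eta'}(\varepsilon)\le45\kappa^4\,p\,\ell\ln(4/\varepsilon)\,k^{\rm tr}_\eta(\delta_*).$$

The proof is in Appendix B.

### C. Necessity of the Logarithm and of Adaptation

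We next return to Example 1. The proof below uses a resisting adversary, as in the lower bounds for linear equations in [13]. See [14] for recent bounds of this kind for randomized algorithms.

**Theorem 2.** In Example 1, where $k(0)\le r$, the following statements hold.

(i) For every $\varepsilon>0$,
$$N(\varepsilon)\ge\min\Big\{\frac{n-3r}2,\ r\log_{10}\frac1{10\varepsilon}\Big\}.$$

(ii) For $\varepsilon\le1/30$, we have $N_{\rm off}(\varepsilon)>n-4r$.

*Proof.* A state sample reveals only $Jx$, where $x$ is the first block of the state.

We begin with a perturbation used in both parts. Let $\mathbf U\subseteq\mathbb R^{n-r}$ have codimension at least $2r$, and let $\Pi$ be the orthogonal projection onto $\mathbf U^\perp$. Suppose that $\|J\|\le1/2$. Choose a partial isometry $Z$ that maps $\operatorname{Im}(\Pi X_J)$ onto a subspace orthogonal to $\mathbf U+\operatorname{Im}(\Pi X_J)$.

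Then $J':=J+(Z-Z^\top)/2$ is admissible and agrees with $J$ on $\mathbf U$. Moreover,

$$(2I-J')(X_{J'}-X_J)=Z\Pi X_J/2.$$

Since $\|2I-J'\|\le\sqrt5$, we obtain

$$\|\Phi(A_{J'})-\Phi(A_J)\|_{\rm F}\ge\|\Pi X_J\|_{\rm F}/\sqrt{10}. \tag{7}$$

(i) Consider a design that uses $N\le(n-3r)/2$ samples, adding dummy samples if it stops early. At step $j$, extend an orthonormal sequence to $u_1,\dots,u_j$ so that its span contains the first $j$ requested vectors. Choose a unit vector $v_j$ orthogonal to $\operatorname{Im}H$, to $u_1,\dots,u_j$, and to $v_1,\dots,v_{j-1}$. Answer according to

$$Ju_j=\frac14\Big(v_j-\sum_{i<j}(v_i^\top u_j)u_i\Big).$$

All answers agree with $J=(V-V^\top)/4$, where $V=\sum_{j=1}^Nv_ju_j^\top$. This matrix satisfies $\|J\|\le1/2$.

Let $X=X_J$. Let $\Pi_j$ project orthogonally onto $\{u_1,\dots,u_j\}^\perp$, and put $\Gamma_j=X^\top\Pi_jX$. Multiplying $(2I-J)X=H$ by $v_j^\top$ gives

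$$u_j^\top X=(8v_j+Vv_j)^\top X.$$

The vector $Vv_j$ lies in the span of the $v_i$ with $i>j$. Hence $8v_j+Vv_j$ is fixed by $\Pi_j$, and its norm is at most $9$. With $a_j=X^\top u_j$, we therefore have

$$a_ja_j^\top\preceq81\,\Gamma_j,\qquad\Gamma_{j-1}=\Gamma_j+a_ja_j^\top.$$

Since $\Gamma_0\succeq I/(5r)$, every $\Gamma_j$ is positive definite. The determinant formula for a rank-one update gives $\det\Gamma_{j-1}\le82\det\Gamma_j$. Thus

$$\|\Pi_NX\|_{\rm F}^2=\operatorname{tr}\Gamma_N\ge r(\det\Gamma_N)^{1/r}\ge82^{-N/r}/5.$$

By (7), two consistent solutions differ by more than $10^{-1-N/r}$. This proves (i).

(ii) Fix at most $n-4r$ samples. Let $\mathbf U$ be the span of their first blocks and of $\operatorname{Im}H$. Take a partial isometry $Y$ from $\operatorname{Im}H$ into $\mathbf U^\perp$, and put $J=(Y-Y^\top)/2$. Then $X_J=(8H+2YH)/17$, so $\|\Pi X_J\|_{\rm F}=2/17$. The right-hand side of (7) exceeds $1/30$. ∎

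Letting $n$ grow shows that the product $k(0)\log(1/\varepsilon)$ in Theorem 1(i) has the optimal order, already for $\kappa=\sqrt2$.

### D. Exact Informativity Requires Identification

In this subsection, we drop Assumption 1. We assume that $\mathbf\Sigma_{\rm pk}$ is a convex set of Hurwitz matrices, that $Q=Q^\top\succ0$, and that there is no noise. Let $\mathbf L=\operatorname{dir}\operatorname{aff}\mathbf\Sigma_{\rm pk}$, and define

$$\mathbf G:=\{\Delta\in\mathbf L\mid L_\Delta(\Phi(\tilde A))=0\text{ for all }\tilde A\in\mathbf\Sigma_{\rm pk}\}.$$

These are the directions known to be irrelevant before any experiment. One might expect measurements to expose further irrelevant directions, which a design could then leave unmeasured. The next lemma shows that only exceptional outcomes do so.

Let $\mathbf H$ be the open set of Hurwitz matrices. For an affine subspace $\mathbf V$ meeting $\mathbf H$, put

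$$\mathbf G(\mathbf V):=\{\Delta\in\operatorname{dir}\mathbf V\mid L_\Delta(\Phi(A))=0\text{ for all }A\in\mathbf V\cap\mathbf H\}.$$

**Lemma 3.** Let $Q\succ0$, and let $\varphi$ be a linear functional that is nonconstant on $\mathbf V$. Put $\mathbf V_s=\{A\in\mathbf V\mid\varphi(A)=s\}$. Among the slices that meet $\mathbf H$, all but finitely many satisfy $\mathbf G(\mathbf V_s)\subseteq\mathbf G(\mathbf V)$.

*Proof.* Let $\mathbf L_0=\operatorname{dir}\mathbf V\cap\operatorname{Ker}\varphi$. Choose $A_*\in\mathbf V_0$ and $E\in\operatorname{dir}\mathbf V$ with $\varphi(E)=1$.

By Cramer's rule, $\Psi(A):=\det(L_A)\Phi(A)$ is polynomial in $A$. If $\mathbf V_s$ meets $\mathbf H$, then $\Delta\in\mathbf L_0$ belongs to $\mathbf G(\mathbf V_s)$ exactly when the polynomial

$$\mathbf L_0\ni D\longmapsto L_\Delta\big(\Psi(A_*+sE+D)\big)$$

vanishes identically. Comparing coefficients gives a linear system for $\Delta$ whose matrix is polynomial in $s$. Choose a basis of its kernel over $\mathbb R(s)$ that consists of polynomial vectors. Their values span the real kernel for all but finitely many $s$.

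It therefore suffices to consider a polynomial $\Delta:\mathbb R\to\mathbf L_0$ such that

$$L_{\Delta(\varphi(A))}(\Phi(A))=0\qquad(A\in\mathbf V\cap\mathbf H), \tag{8}$$

and to prove that all its values lie in $\mathbf G(\mathbf V)$. We claim that its derivative $\Delta'$ also satisfies (8).

Fix $A\in\mathbf V\cap\mathbf H$. Put $s=\varphi(A)$, $P=\Phi(A)$, and $A_t=A+t\Delta(s)$. By (8), $L_{A_t}(P)=-Q$ for every real $t$. Since $P\succ0$ and $Q\succ0$, every $A_t$ is Hurwitz. Hence, for each fixed $t$,

$$\Phi\big(A+t\Delta(\varphi(A))\big)=\Phi(A)$$

is an identity on $\mathbf V\cap\mathbf H$. Differentiating it in the directions $\Delta'(s)\in\mathbf L_0$ and $E$ gives

$$\mathrm D\Phi(A_t)[\Delta'(s)]=\mathrm D\Phi(A)[\Delta'(s)],\qquad \mathrm D\Phi(A_t)[E+t\Delta'(s)]=\mathrm D\Phi(A)[E].$$

Consequently,

$$t\,\mathrm D\Phi(A)[\Delta'(s)]=\mathrm D\Phi(A)[E]-\mathrm D\Phi(A_t)[E]. \tag{9}$$

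Choose $c>0$ with $-cQ\preceq L_E(P)\preceq cQ$. From

$$\mathrm D\Phi(A_t)[E]=\int_0^\infty e^{A_tu}L_E(P)e^{A_t^\top u}\,du$$

and $\Phi(A_t)=P$, we obtain $-cP\preceq \mathrm D\Phi(A_t)[E]\preceq cP$. The right-hand side of (9) is thus bounded in $t$. It follows that

$$0=\mathrm D\Phi(A)[\Delta'(s)]=-L_A^{-1}L_{\Delta'(s)}(P),$$

which proves the claim.

By induction, all derivatives of $\Delta$ satisfy (8). Expanding $\Delta(s')$ about $\varphi(A)$ now gives $L_{\Delta(s')}(\Phi(A))=0$ for every real $s'$ and every $A\in\mathbf V\cap\mathbf H$. ∎

The use of complete lines in this proof is analogous to the cylinder theorem of Hartman and Nirenberg [15]. The lemma yields a solution to Problem 2.

**Theorem 3.** Let $\mathbf\Sigma_{\rm pk}$ be a nonempty convex set of Hurwitz matrices, let $Q=Q^\top\succ0$, and let the experiments be noise-free.

(i) With the convention $\min\emptyset=\infty$,
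$$N(0)=N_{\rm off}(0)=\min\{|S|\mid\mathbf L\cap\mathbf Z_S\subseteq\mathbf G\}.$$

(ii) Consider an online design that always stops and whose list of measurement maps is a Borel function of $A$. For almost every $A\in\mathbf\Sigma_{\rm pk}$, with respect to Lebesgue measure on $\operatorname{aff}\mathbf\Sigma_{\rm pk}$, the resulting pair is jointly informative if and only if $\mathbf\Sigma(\mathcal D)\subseteq A+\mathbf G$.

*Proof.* If $\mathbf\Sigma(\mathcal D)\subseteq A+\mathbf G$, then $\Phi(A)$ solves (1) for every consistent system. This proves the if part of (ii). It also shows that the minimum in (i) bounds $N_{\rm off}(0)$ from above.

For the converse statements, split each experiment into scalar measurements. Let $\mathbf V\subseteq\operatorname{aff}\mathbf\Sigma_{\rm pk}$ be the affine subspace defined by the outcomes so far. Call $\mathbf V$ *regular* if it meets $\operatorname{ri}\mathbf\Sigma_{\rm pk}$ and $\mathbf G(\mathbf V)\subseteq\mathbf G$. The initial subspace is regular. A regular $\mathbf V$ has the following two properties.

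(a) A nonconstant measurement takes an open interval of values on $\mathbf V\cap\operatorname{ri}\mathbf\Sigma_{\rm pk}$. By Lemma 3, all but finitely many of these values give regular slices. A constant measurement leaves $\mathbf V$ unchanged.

(b) Suppose that the design stops at $\mathbf V$ with a list $S$ and an informative pair. Then one matrix $P$ satisfies $L_A(P)=-Q$ on a relatively open subset of $\mathbf V$, and hence on all of $\mathbf V$. Thus $\mathbf L\cap\mathbf Z_S=\operatorname{dir}\mathbf V=\mathbf G(\mathbf V)\subseteq\mathbf G$.

By (a), an adversary can keep $\mathbf V$ regular against any design. Its answers are those of a system in $\operatorname{ri}\mathbf\Sigma_{\rm pk}$. Property (b) then proves (i).

For (ii), let $\mathbf X$ be the set of $A\in\operatorname{ri}\mathbf\Sigma_{\rm pk}$ for which the final pair is informative but $\mathbf L\cap\mathbf Z_S\not\subseteq\mathbf G$. At a relative interior point, informativity means that $\Delta\mapsto L_\Delta(\Phi(A))$ vanishes on $\mathbf L\cap\mathbf Z_S$. Both requirements are rank conditions, so $\mathbf X$ is Borel.

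We show by induction on $\dim\mathbf V$ that $\mathbf X\cap\mathbf V$ is null in every regular $\mathbf V$ reached by the design. If the design stops before another nonconstant measurement, this set is empty by (b). That case includes $\dim\mathbf V=0$. Otherwise, (a), the induction hypothesis, and Fubini's theorem show that it is null. Since the relative boundary of a convex set is null, (ii) follows. ∎

An exact trajectory from $x_0$ carries the same information as $n$ successive state samples in the directions $x_0,Ax_0,\dots,A^{n-1}x_0$. Hence part (ii) covers the datasets of [1], as well as several trajectories with adaptively chosen initial states.

**Example 2.** In Example 1, a direction $\operatorname{diag}(D,0)$ lies in $\mathbf G$ only if $DX_J=0$ for all admissible $J$. The value and the derivative at $J=0$ give $DH=0$ and $DJH=0$ for every skew-symmetric $J$. Hence $\mathbf G=\{0\}$. Identifying a skew-symmetric matrix of order $n-r$ takes $n-r-1$ samples.

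For $\varepsilon\le1/30$ and sufficiently large $n$, Theorems 1–3 therefore give the following sample counts.

| Design | Accuracy | Number of samples |
|---|---|---|
| Oracle | exact | at most $r$ |
| Online | $\varepsilon$ | $\Theta(r\log(1/\varepsilon))$ |
| Offline | $\varepsilon$ | more than $n-4r$ |
| Online | exact | $n-r-1$ |

Theorem 3 does not extend to semidefinite $Q$. Take $Q=e_1e_1^\top$ and

$$A=-I+\begin{bmatrix}0&0&0\\b&0&0\\0&C&0\end{bmatrix},$$

where $b\in\mathbb R^q$ and $C\in\mathbb R^{q\times q}$ are unknown. The solution is determined by $(b,Cb)$, and its first column is $(1/2,\,b/4,\,Cb/8)$. Two online samples suffice, whereas an offline design needs at least $q$.

### E. Extension to Analytic Tasks

Theorem 1 uses a residual that is affine in the system. Tasks such as computing an optimal gain or an $H_2$ norm need not have one. A dimension-free comparison still holds under the following assumption.

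**Assumption 2.** The prior knowledge $\theta_0+\mathbf B$ is symmetric. The task $F$ is smooth on a relative neighborhood of it, and, for some $\kappa\ge1$,

$$\Big\|\frac{d^j}{dt^j}F(\theta+t\Delta)\Big|_{t=0}\Big\|\le j!\,\kappa^j\qquad(\theta\in\mathbf\Sigma_{\rm pk},\ \Delta\in\mathbf B,\ j\ge1).$$

Our argument is motivated by degree reduction for decision trees [16], [17]: a polynomial that is constant on an affine subspace has lower degree on every parallel subspace. To obtain a version that tolerates errors, we use the next lemma, which is proved in Appendix C.

**Lemma 4.** Let $p$ be a polynomial map of degree at most $d$, where $d\ge1$. Suppose that $\|p\|\le\omega$ on a convex set $\mathbf Z=-\mathbf Z$. For $z,w\in\mathbf Z$ and $0\le t\le d^{-2}$,

$$\|p(z+tw)-p(z)\|\le4td^2\omega.$$

**Theorem 4.** Suppose that Assumption 2 holds. There is a constant $C$, depending only on $\kappa$, such that, for every family of admissible experiments and every $\varepsilon\in(0,1]$,

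$$N(\varepsilon)\le C\lambda^2\,k(\lambda^{-C\lambda}),\qquad\lambda:=2+\log_2(1/\varepsilon).$$

In particular, $N(\varepsilon)\le C\lambda^2k(0)$.

*Proof.* Let $m\ge2$ be an integer to be chosen, and put

$$d=\lceil100m\log_2m\rceil,\qquad\delta=2^{-d},\qquad\rho=\frac1{4\kappa},\qquad\tau=\frac1{16d^3}.$$

Using $d\le200m^2$ and taking logarithms, one checks that

$$11\delta\,(64ed^3)^m\le2^{-m}. \tag{10}$$

Let $p$ be the Taylor polynomial of degree $d$ at zero of $\Delta\mapsto F(\theta_0+\rho\Delta)$. By Assumption 2, its error on $2\mathbf B$ is at most $(2\rho\kappa)^{d+1}=\delta/2$.

*Step 1: Determining the task for a contracted system.* Fix $\sigma\in(0,\tau]$. At stage $j=0,1,\dots$, let $\mathbf Z_j=\mathbf B\cap\mathbf Z_S$, where $S$ lists all experiments performed so far. Choose any consistent system $\theta_0+\Delta_j$, and define

$$p_j(z)=p(\sigma\Delta_j+z)-p(\sigma\Delta_j),\qquad\omega_j=\sup_{z\in\mathbf Z_j}\|p_j(z)\|.$$

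The bound on the first derivative gives $\omega_0\le1/4+\delta\le1$.

Perform a shortest $\delta$-certificate of $\theta_0+\rho\sigma\Delta_j$. By (F1) and the Taylor bound, $\|p_j\|\le2\delta$ on $\mathbf Z_{j+1}$. By (F2), $w:=(\Delta_{j+1}-\Delta_j)/2$ lies in $\mathbf Z_j$. Moreover,

$$p_{j+1}(z)=p_j(z+2\sigma w)-p_j(2\sigma w).$$

Applying Lemma 4 on $\mathbf Z_j$, at both $z$ and $0$, gives

$$\omega_{j+1}\le2\delta+16\sigma d^2\omega_j\le2\delta+\omega_j/d.$$

After $j_*=\lceil d/\log_2d\rceil\le101m$ stages, we have $\omega_{j_*}\le5\delta$.

Every consistent $\theta_0+\Delta'$ now satisfies $\sigma(\Delta'-\Delta_{j_*})\in\mathbf Z_{j_*}$. Thus any two consistent systems $\theta_0+\Delta'$ and $\theta_0+\Delta''$ satisfy

$$\|F(\theta_0+\rho\sigma\Delta')-F(\theta_0+\rho\sigma\Delta'')\|\le11\delta. \tag{11}$$

*Step 2: Removing the contraction.* Run Step 1 for $\sigma=i\tau/m$, $i=1,\dots,m$. This uses at most $101m^2k(\delta)$ experiments. Take two systems consistent with all the data and a linear functional $\psi$ of norm one. Define

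$$f(u)=\psi\big(F(\theta_0+u\Delta')-F(\theta_0+u\Delta'')\big),\qquad u\in[0,1].$$

Then $f(0)=0$ and $|f^{(j)}|\le2\,j!\,\kappa^j$ for $j\ge1$. By (11), $|f|\le11\delta$ at the nodes $u_i=i\rho\tau/m$, $i=0,\dots,m$.

On $[0,2\rho]$, the absolute values of the Lagrange basis polynomials for these nodes sum to at most

$$\Big(\frac{2m}\tau\Big)^m\frac{2^m}{m!}\le\Big(\frac{4e}\tau\Big)^m=(64ed^3)^m.$$

The interpolation remainder is at most $2(2\rho\kappa)^{m+1}=2^{-m}$. Hence (10) gives $|f|\le2^{1-m}$ on $[0,2\rho]$.

The derivative bounds extend $f$ holomorphically to

$$\Omega=\{z\in\mathbb C\mid\operatorname{dist}(z,[0,1])<1/(2\kappa)\},$$

where $|f|\le M:=2\kappa+2$. Let $\gamma\in(0,1)$ be the harmonic measure of $[0,2\rho]$ at the point $1$ in $\Omega\setminus[0,2\rho]$. It depends only on $\kappa$. The two-constants theorem [18] states that

$$|f(1)|\le\Big(\sup_\Omega|f|\Big)^{1-\gamma}\Big(\max_{[0,2\rho]}|f|\Big)^\gamma.$$

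Therefore $|f(1)|\le M2^{-\gamma m}$.

Choose $m=\lceil\gamma^{-1}\log_2(M/\varepsilon)\rceil$. Since $\psi$ is arbitrary, the final pair is $\varepsilon$-informative. For a suitable $C$ depending only on $\kappa$, we have $101m^2\le C\lambda^2$ and $\delta\ge\lambda^{-C\lambda}$. This proves the theorem. ∎

**Example 3.** Consider symmetric prior knowledge on stabilizable pairs $(A,B)$ with $\|A\|,\|B\|\le\beta$. Suppose that the stabilizing solutions to

$$A^\top P+PA-PBB^\top P+I=0$$

satisfy $\|P\|\le\mu$. We verify Assumption 2 for the optimal gain $F(A,B)=-B^\top P$ in the spectral norm.

The matrix $A_{\rm c}=A-BB^\top P$ satisfies $A_{\rm c}^\top P+PA_{\rm c}\preceq-I$. Hence $\int_0^\infty e^{A_{\rm c}^\top t}e^{A_{\rm c}t}dt\preceq P$. By the Cauchy–Schwarz inequality, $L_{A_{\rm c}^\top}^{-1}$ has norm at most $\mu$ on complex matrices with the spectral norm.

We now use the standard fixed-point perturbation argument [19]. Replace $(A,B)$ by $(A,B)+z\Delta$, with $z\in\mathbb C$ and $\Delta\in\mathbf B$, and replace $P$ by $P+X$. The equation becomes $L_{A_{\rm c}^\top}(X)=R(z,X)$. Each term of the polynomial $R$ contains a factor $z$ or two factors $X$, and its other factors are bounded in terms of $\beta$ and $\mu$.

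Consequently, $X\mapsto L_{A_{\rm c}^\top}^{-1}R(z,X)$ is a contraction of a ball $\|X\|\le r_1$ for $|z|\le r_2$, where $r_1,r_2>0$ depend only on $\beta$ and $\mu$. Its fixed point is holomorphic in $z$, and gives the stabilizing solution for small real $z$. Cauchy's estimates yield Assumption 2 with $\kappa$ depending only on $\beta$ and $\mu$.

Theorem 4 thus applies to the regulator problem with noisy samples of $Ax+Bu$, without open-loop stability or a common Lyapunov function.

## IV. CONCLUSIONS AND FUTURE WORK

We studied whether small jointly informative datasets can be found without knowing the system. For linear experiments and compact convex, uniformly dissipative prior knowledge, the noise-free overhead for Lyapunov equations is logarithmic in the accuracy, and this order is sharp. Under symmetric prior knowledge, dimension-free comparisons also hold for bounded noise and for uniformly analytic tasks. For convex sets of Hurwitz matrices and a positive definite weight, exact informativity has the same cost as identification modulo $\mathbf G$.

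Several questions remain. Our designs require certificates of candidate systems, and the design in Theorem 1 also searches a possibly nonconvex set of solutions. Efficient implementations would therefore need additional structure. We have not determined the optimal dependence on $\kappa$, or whether the extra losses in Theorems 1(ii) and 4 are necessary. Output trajectories, and experiments confined to a single trajectory without resets, are not covered by the upper bounds.

## APPENDIX

### A. Proof of Lemma 2

Put $b=(1+\zeta)R^2$, and let $\mu_1$ be a point mass in $\mathbf T$. Given a probability measure $\mu_j$ on at most $j$ points of $\mathbf T$, denote its mean by $c_j$ and its variance by $v_j$. Stop if $\|x-c_j\|^2\le b$ throughout $\mathbf T$. Otherwise, choose a violating point $x$ and mix it into $\mu_j$ with weight $\gamma_j=2/(j+3)$. Then

$$v_{j+1}=(1-\gamma_j)v_j+\gamma_j(1-\gamma_j)\|x-c_j\|^2.$$

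Thus $u_j:=b-v_j$ satisfies $u_1=b$ and $u_{j+1}\le(1-\gamma_j)u_j+\gamma_j^2b$. Induction gives $u_j\le4b/(j+3)$.

On the other hand, $v_j\le R^2$, so $u_j\ge\zeta R^2$. Every index reached therefore satisfies $j\le1+4/\zeta$, and the final mean is the required point. ∎

### B. Proof of Corollary 1

Let $k_\nu$ and $N_\nu$ refer to state samples whose noise has norm at most $\nu:=\alpha\eta/(2\sqrt p)$. By Theorem 1(ii), it suffices to prove

$$k_\nu(\delta)\le p\,k^{\rm tr}_\eta(\delta),\qquad N^{\rm tr}_{\eta'}(\varepsilon)\le N_\nu(\varepsilon).$$

For the first inequality, replace each initial state $x_0$ in a trajectory certificate of $A$ by an orthonormal basis of $\operatorname{span}\{x_0,\dots,A^{p-1}x_0\}$. The distance from $e^{At}x_0$ to this space is at most

$$\min\{e^{-\alpha t},\ (\beta t)^p/p!\}\le\eta/(4\kappa).$$

Indeed, the first bound suffices when $\alpha t\ge\ln(4\kappa/\eta)$. For smaller $t$, the second is at most $(e/8)^p\le e^{-p}$.

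If $A'\in\mathbf\Sigma_{\rm pk}$ is consistent with the exact samples of $A$ at noise level $\nu$, then

$$\|(A'-A)e^{At}x_0\|\le\nu\sqrt p+2\beta\eta/(4\kappa)=\alpha\eta.$$

Variation of constants gives $\|e^{A't}x_0-e^{At}x_0\|\le\eta$ for all $t\ge0$. Thus $A'$ is consistent with the trajectory certificate, so the samples also form a certificate.

For the second inequality, we simulate a sample at $x$. Record the trajectory from $x$, choose any $\tilde A\in\mathbf\Sigma_{\rm pk}$ consistent with that record, and report $\tilde Ax$.

For another consistent $A'$, the function $f(t)=(e^{A't}-e^{\tilde At})x$ has norm at most $2\eta'$ on $[0,1/\beta]$. Its Taylor polynomial of degree $q=\lceil\log_2(1/\eta')\rceil$ has error at most $2/(q+1)!\le2\eta'$ there. Markov's inequality, stated in Appendix C, gives

$$\|(A'-\tilde A)x\|=\|f'(0)\|\le8\beta q^2\eta'\le\nu.$$

Hence every system consistent with the record, including the true one, is consistent with the reported sample. ∎

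### C. Proof of Lemma 4

Markov's inequality states that a polynomial $g$ of degree at most $d$ on an interval of length $a$ satisfies $\max|g'|\le(2d^2/a)\max|g|$. Applying linear functionals extends it to vector-valued polynomials.

Let $y=(z+tw)/(1+t)\in\mathbf Z$. Markov's inequality on the segment from $z$ to $w$ gives

$$\|p(y)-p(z)\|\le2td^2\omega.$$

The polynomial $h(u)=p(uy)$ is bounded by $\omega$ on $[-1,1]$, so $\|h^{(j)}(1)\|\le d^{2j}\omega$. Its Taylor expansion gives

$$\|p(z+tw)-p(y)\|=\|h(1+t)-h(1)\|\le(e^{td^2}-1)\omega\le2td^2\omega.$$

Adding the two bounds proves the lemma. ∎

## REFERENCES

[1] I. Banno, "Informativity of data-knowledge pairs for Lyapunov equations," arXiv:2604.18149, 2026.

[2] H. J. van Waarde, J. Eising, H. L. Trentelman, and M. K. Camlibel, "Data informativity: A new perspective on data-driven analysis and control," *IEEE Trans. Autom. Control*, vol. 65, 2020.

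[3] Y. Zhang, W. Xu, Y. Feng, K. Huang, and K. You, "Weak and strong data informativity with structural priors for system analysis," arXiv:2610.38459, 2026.

[4] A. Shakouri, H. J. van Waarde, and M. K. Camlibel, "Experiment design for set-membership identification: From prior knowledge to universal inputs," arXiv:2607.00844, 2026.

[5] J. C. Willems, P. Rapisarda, I. Markovsky, and B. L. M. De Moor, "A note on persistency of excitation," *Syst. Control Lett.*, vol. 54, 2005.

[6] H. J. van Waarde, "Beyond persistent excitation: Online experiment design for data-driven modeling and control," *IEEE Control Syst. Lett.*, vol. 6, 2022.

[7] L. Gerencsér, H. Hjalmarsson, and J. Mårtensson, "Identification of ARX systems with non-stationary inputs: Asymptotic analysis with application to adaptive input design," *Automatica*, vol. 45, 2009.

[8] A. Wagenmaker, M. Simchowitz, and K. Jamieson, "Task-optimal exploration in linear dynamical systems," in *Proc. ICML*, 2021.

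[9] T. Hegedűs, "Generalized teaching dimensions and the query complexity of learning," in *Proc. COLT*, 1995.

[10] D. Krieg, E. Novak, and M. Ullrich, "On the power of adaption and randomization," arXiv:2406.07108, 2024.

[11] M. Bădoiu and K. L. Clarkson, "Smaller core-sets for balls," in *Proc. SODA*, 2003.

[12] K. L. Clarkson, "Coresets, sparse greedy approximation, and the Frank–Wolfe algorithm," *ACM Trans. Algorithms*, vol. 6, 2010.

[13] A. S. Nemirovsky, "Information-based complexity of linear operator equations," *J. Complexity*, vol. 8, 1992.

[14] M. Dereziński, E. N. Epperly, and R. A. Meyer, "The matrix-vector complexity of $Ax=b$," arXiv:2602.04842, 2026.

[15] P. Hartman and L. Nirenberg, "On spherical image maps whose Jacobians do not change sign," *Amer. J. Math.*, vol. 81, 1959.

[16] H. Buhrman and R. de Wolf, "Complexity measures and decision tree complexity: A survey," *Theor. Comput. Sci.*, vol. 288, 2002.

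[17] H. Y. Tsang, C. H. Wong, N. Xie, and S. Zhang, "Fourier sparsity, spectral norm, and the log-rank conjecture," in *Proc. FOCS*, 2013.

[18] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[19] M. Konstantinov, D.-W. Gu, V. Mehrmann, and P. Petkov, *Perturbation Theory for Matrix Equations*. North-Holland, 2003.
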